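# An Entropy Threshold for Deterministic Event Concealment in Ergodic Stochastic Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to conceal a secret event of a partially observed stochastic automaton from an eavesdropper who may run any statistical test for a departure from nominal behavior. A defensive function edits the observations without delay, using permitted deletions, insertions, and replacements. It succeeds if its output law, given that the secret occurs, is absolutely continuous with respect to the nominal law. For every finite system and edit constraint, we give a necessary and a sufficient condition for success within a given budget of random bits. The two differ by $O(\log n)$ bits after $n$ observations.

Suppose that the nominal and post-secret dynamics each have one recurrent class, with entropy rates $h_N$ and $h_S$, and that some randomized function succeeds. Then the infimum number of random bits per observation is $\max\{0,\rho^*h_N-h_S\}$. Here $\rho^*$ is the infimum output rate of successful functions, which equals one under replacements alone. If $h_S>\rho^*h_N$, a deterministic function succeeds forever. For memoryless systems under replacements, we also settle the case of equality and obtain a necessary and sufficient condition.

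## I. Introduction

Cyber-physical systems report their activity over channels that outsiders can monitor for a long time. For discrete event systems (DESs), the resulting leakage is usually studied through opacity [2], which can be enforced by editing the observations [3], [4]. Duan, Hadjicostis, and Li [1] considered secrets given by events. They asked when a *defensive function*, restricted to prescribed deletions, insertions, and replacements, can hide such an event perpetually. They gave one necessary and one sufficient condition.

The requirement in [1] is logical: the edited string must have some explanation without the secret. An eavesdropper who counts events can defeat this protection, because the explanation may become overwhelmingly unlikely. The same effect underlies stochastic diagnosis [5] and motivates probabilistic opacity [6]. The natural remedy is to edit at random so as to restore the nominal statistics, which appears to require a never-ending supply of private random bits.

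In this paper, we determine when that supply is needed and how large it must be. The main contributions are the following.

(i) For arbitrary finite stochastic automata, we characterize the sufficient budgets of random bits up to $O(\log n)$ (Theorems 1 and 2).

(ii) For ergodic systems that some randomized function protects, we show that the infimum rate of random bits is $\max\{0,\rho^*h_N-h_S\}$, and that no random bit is needed if $h_S>\rho^*h_N$ (Theorem 3). Under replacements alone, the constraints therefore decide whether concealment is possible, but do not affect this rate.

(iii) For memoryless systems under replacements, we characterize deterministic concealment completely (Theorem 4). At equal entropies, the variances of information must agree, and entropy must balance on every set of events where the constraint is tight.

The closest earlier results lie outside DESs. Barni and Tondi [7] relate the editing of a whole block from a memoryless source to optimal transport. Beiglböck and Lacker [8] approximate causal couplings by deterministic ones when the input has a nonatomic component, which event sequences lack. Steinberg and Verdú [9] show that simulating a *prescribed* random editor costs its conditional entropy. Quas and Soo [10] and Soo [11] construct monotone deterministic maps between i.i.d. sequences under entropy conditions. Their maps are stationary, act on two-sided sequences, and may read the future. Our functions start with no past, never read the future, and handle hidden states and changes of length. On the other hand, they are time-varying, and the deterministic ones achieve absolute continuity rather than equality of laws. The variance of information also appears as an obstruction in the work of Harvey and Peres [12] on finitary codes.

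Our main construction draws on interval sampling [13], bits-back coding [14], randomness recycling [15], and the reduction of a policy to its one-step marginals [16]. What we add is that polynomially many summaries of the input suffice, even with hidden states. Above the threshold, this makes the total demand for fresh bits finite.

## II. Preliminaries

### A. System Model

A stochastic automaton is a tuple $G=(X,E,f,x_0)$ with finite state set $X$ and finite event set $E=E_o\,\dot\cup\,E_{uo}$. From state $x$, it executes $e$ and moves to $x'$ with probability $f(x,e,x')$, and these probabilities sum to one at each state. The natural projection onto $E_o$ is $P$, and $\varepsilon$ is the empty string. As in [1], there is one secret event $s\in E_{uo}$ and no cycle of unobservable events. We assume that $s$ occurs with positive probability, and that every state reachable without $s$ enables some other event.

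The *nominal system* $G_N$ is obtained by removing $s$ and renormalizing at each state. Two laws on the set $E_o^\infty$ of infinite observation sequences are relevant:

- $\nu$, the law of the observations of $G_N$;
- $\mu$, the law of the observations of $G$, given that $s$ occurs at some time.

For a law $\pi$, let $\pi[w]$ be the probability that the sequence starts with $w$. We write $\pi\ll\pi'$ if every $\pi'$-null set is $\pi$-null. The symbol $\log$ denotes the binary logarithm, $\|\cdot\|$ the $\ell_1$ norm, and "a.s." means almost surely.

### B. Finite-State Laws and Entropy Rates

A law is *finite-state of dimension $d$* if $\pi[w]=\|\alpha M_w\|$. Here $\alpha$ is a standard basis row vector, $M_{t_1\cdots t_n}=M_{t_1}\cdots M_{t_n}$, and the $M_t$ are nonnegative $d\times d$ matrices whose sum is stochastic. For such a law there is $\lambda>0$ such that $\pi[w]>0$ implies $\pi[w]\ge\lambda^{|w|}$.

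The law $\nu$ is finite-state: let $M_t(x,x')$ be the probability that the next observable event from $x$ is $t$ and leads to $x'$. For $\mu$, first label each state by whether $s$ has occurred. Let $h(i)$ be the probability, in labeled state $i$, that $s$ has occurred or will occur. Conditioning on $s$ removes the states with $h(i)=0$ and multiplies the probability of a transition from $i$ to $j$ by $h(j)/h(i)$. Thus $\mu$ is finite-state of dimension $d\le2|X|$. From now on, $\alpha$, $M_t$, and $d$ refer to $\mu$.

We use two standard facts, in which $W_n$ is the prefix of length $n$.

**(F1)** If $\pi\ll\pi'$, then $\sup_n\pi[W_n]/\pi'[W_n]<\infty$ $\pi$-a.s. This follows from martingale convergence [17].

**(F2)** If the chain underlying a finite-state law $\pi$ has exactly one reachable recurrent class, then $-\frac1n\log\pi[W_n]$ converges $\pi$-a.s. to a constant, the entropy rate. This is the Shannon–McMillan–Breiman theorem in the form of [18].

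We call $G$ *ergodic* if exactly one recurrent class is reachable in $G_N$, and exactly one is reachable in $G$ after $s$. The entropy rates of $\nu$ and $\mu$ are then denoted by $h_N$ and $h_S$.

## III. Statistical Concealability Enforcement Formulation

### A. Defensive Function

An *edit constraint* assigns to each $t\in E_o$ a nonempty set $D(t)$ of strings over $E_o$ of length at most two. This covers deletion ($\varepsilon$), replacement or no change (one event), and insertion ($et$).

A *defensive function* $K$ assigns a probability distribution on $D(t_n)$ to each history $t_1,o_1,\dots,t_{n-1},o_{n-1},t_n$. It is *deterministic* if all these distributions are point masses. We denote the observed events by $T_n$ and the actions by $O_n$, and set
$$W_n=T_1\cdots T_n,\qquad Y_n=O_1\cdots O_n,\qquad Y=O_1O_2\cdots .$$
The eavesdropper sees only the concatenation $Y$, whose law under input law $\pi$ is denoted by $\pi K$. Unless stated otherwise, the input law is $\mu$.

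An *implementation* of $K$ is a deterministic rule that reads, in order and on demand, the binary digits of a seed $U$. The seed is uniform on $[0,1)$ and independent of the system. Let $N_n$ be the number of digits read by the time $O_n$ is issued. The *coin rate* is the essential supremum of $\limsup_nN_n/n$.

### B. SC-Enforceability

**Definition 1.** A defensive function $K$ is *statistically concealability enforcing* (SC-enforcing) if $Y$ is a.s. infinite and $\mu K\ll\nu$.

Permanent silence is excluded because the nominal system never stops producing observations.

### C. Comparison between C-Enforceability and SC-Enforceability

A *detector* is an arbitrary set of finite strings, possibly chosen with knowledge of $K$. It raises an alarm when a prefix of the received sequence belongs to the set. As in [1], the eavesdropper's reference is the unedited system, so the *false-alarm probability* is the probability of an alarm under $\nu$.

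**Proposition 1.** Suppose that $Y$ is a.s. infinite.

1. $K$ is SC-enforcing if and only if, for every $\delta>0$, there is $\delta'>0$ such that each detector with false-alarm probability at most $\delta'$ raises an alarm under $\mu K$ with probability at most $\delta$.
2. If $K$ is deterministic and SC-enforcing, its output on every finite execution containing $s$ belongs to $P(L(G_N))$. Hence it is $C$-enforcing in the sense of [1].

*Proof:* Alarm events are exactly the open subsets of $E_o^\infty$. The first claim is therefore the usual criterion for absolute continuity, combined with outer regularity of $\nu$. For the second, the observation $w$ of such an execution has $\mu[w]>0$. Its output $y$ has $\mu K[y]>0$, so $\nu[y]>0$. Outputs on continuations extend $y$. ⋄

**Example 1.** Let $E_o=\{a,b\}$, $D(a)=\{a\}$, and $D(b)=\{a,b\}$. The initial state has self-loops $a$ and $b$ with probabilities in the ratio $3:1$, and an $s$-transition to a second state. The second state has self-loops $a$ and $b$ with probabilities $1-\tau$ and $\tau$, where $0<\tau<1$. Every string has a nominal explanation, so the system is concealable in the sense of [1]. If $\tau\ne1/4$, however, the frequency of $b$ exposes the secret unless the observations are edited. ⋄

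### D. Problem Statement

**Problem 1.** Given $G$ and $D$, determine how many random bits an SC-enforcing function needs, and whether a deterministic one exists.

## IV. Randomness Required for SC-Enforceability

The central quantity is the *information deficit*
$$\Delta_n=\log\frac{\mu[W_n]}{\nu[Y_n]} .$$
It is the information in the output, as measured by the nominal model, minus the information received from the system. The proofs in this section use only that $\mu$ and $\nu$ are finite-state laws and, for Theorem 3, that (F2) applies to them.

### A. A Necessary Condition

**Theorem 1.** Every implementation of an SC-enforcing function satisfies $\sup_n(\Delta_n-N_n)<\infty$ a.s.

*Proof:* Suppose that $W_n=w$, $N_n=k$, and $Y_n=y$. Every realization with the same $w$ and the same first $k$ digits produces an output starting with $y$. Hence $\mu[w]2^{-k}\le\mu K[y]$, that is,
$$\Delta_n-N_n\le\log\frac{\mu K[Y_n]}{\nu[Y_n]} .$$
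The right side is a.s. bounded above by (F1). ⋄

### B. Rounded Diagnoser

The vector $\alpha M_w$ is the unnormalized state estimate after $w$. It may take exponentially many values on strings of length $n$. The next lemma reduces this number to a polynomial without changing the null sets.

**Lemma 1.** For $0<\delta\le1$, there are a law $\mu'$ and nonzero vectors $\beta(w)\ge0$, defined when $\mu[w]>0$, such that:

1. $\beta(wt)$ is determined by $\beta(w)$, $t$, and $|w|$, and $\mu'[wt]/\mu'[w]=\|\beta(w)M_t\|/\|\beta(w)\|$;
2. $\beta(w)$ takes $O(n^{2d+1})$ values on strings of length $n$;
3. $\mu'[w]\le\|\beta(w)\|\le(1+\delta)\mu'[w]$;
4. $\mu\le(1+\delta)\mu'$ and $\mu'\ll\mu$.

If every $\alpha M_w$ has at most one nonzero entry, then $\mu'=\mu$.

*Proof:* Put $\delta_n=\delta/(4n^2)$, so that $\prod_n(1+\delta_n)\le1+\delta$. Let $\beta(\varepsilon)=\alpha$. For $|wt|=n$, let $2^k$ be the largest integer power of two not exceeding $\delta_n\|\beta(w)M_t\|/d$. Obtain $\beta(wt)$ by rounding each entry of $\beta(w)M_t$ up to a multiple of $2^k$. Then
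$$\beta(wt)\ge\beta(w)M_t,\qquad\|\beta(wt)\|\le(1+\delta_n)\|\beta(w)M_t\|.\tag{1}$$
By induction, $\beta(w)\ge\alpha M_w$, and these two vectors have the same support. Define $\mu'$ by the ratios in item 1, which sum to one over $t$. Multiplying the ratios and using (1) gives item 3. Since $\mu[w]\le\|\beta(w)\|$, we also obtain $\mu\le(1+\delta)\mu'$.

Each entry of $\beta(wt)$ is $2^k$ times an integer between $0$ and $4d/\delta_n$. Since $\lambda^n\le\|\beta(w)M_t\|\le2$, the exponent $k$ takes $O(n)$ values. This proves item 2.

To prove $\mu'\ll\mu$, define laws $\mu_n$ by
$$\mu_n[wv]=\mu'[w]\,\frac{\|\beta(w)M_v\|}{\|\beta(w)\|}\qquad(|w|=n).$$
Equality of supports gives $\mu_n\le C_n\mu$ for some constant $C_n$. By (1), $\mu_{n+1}\ge\mu_n/(1+\delta_{n+1})$. As $\mu_m$ agrees with $\mu'$ on strings of length at most $m$, it follows that
$$\mu'\ge\mu_n\prod_{i>n}(1+\delta_i)^{-1}.$$
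A set of full $\mu$-measure therefore has $\mu'$-measure at least this product, which tends to one.

Finally, if $\alpha M_w$ has one nonzero entry, then $\beta(w)$ is a multiple of it, which gives the last claim. ⋄

### C. A Sufficient Condition

**Theorem 2.** Let $g:\mathbb N\to[0,\infty)$ be nondecreasing, and let $c=2d+5$. Suppose that some SC-enforcing function $K$, using any amount of randomness, satisfies
$$\sup_{n\ge1}\big(\Delta_n+c\log n-g(n)\big)<\infty\quad\text{a.s.}\tag{2}$$
Then, for every $0<\delta\le1$, there is an SC-enforcing function $\tilde K$ with an implementation satisfying
$$\sup_n\big(N_n-g(n)\big)<\infty\quad\text{a.s.},$$
such that $\mu\tilde K$ is within $2\delta$ of $\mu K$ in total variation. If the observations determine the state, in the sense that every $\alpha M_w$ has at most one nonzero entry, then $\mu\tilde K=\mu K$.

We first construct $\tilde K$. Take $\mu'$ and $\beta$ from Lemma 1, and run $K$ on input law $\mu'$. Since $\mu'\ll\mu$, statements about $K$ that hold a.s. under $\mu$ also hold a.s. under $\mu'$. In particular, $\nu[Y_n]>0$. Set $J_0=0$ and
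$$J_n=\max\Big\{J_{n-1},\ \Big\lceil\log\frac{\|\beta(W_n)\|}{\nu[Y_n]}+c\log n-g(n)\Big\rceil\Big\}.\tag{3}$$
By item 3 of Lemma 1, (F1), and (2), the limit $J_\infty$ is a.s. finite.

The *cell* at time $n$ is the triple $(\beta(W_n),Y_n,J_n)$. Let $Q_n(z)$ be the probability that it equals $z$. An *edge* at time $n$ is a triple $\xi=(z,t,o)$, and its *flow* $F_n(\xi)$ is the probability that the cell at time $n-1$ is $z$, $T_n=t$, and $O_n=o$. We retain only cells and edges of positive probability.

An edge determines the next cell, denoted by $\xi^+$. Given the past, the probability that $T_n=t$ depends only on the first component of $z$; denote it by $p(t|z)$. Thus
$$\sum_oF_n(z,t,o)=p(t|z)\,Q_{n-1}(z),\qquad\sum_{\xi:\,\xi^+=z'}F_n(\xi)=Q_n(z').$$
We can therefore give each edge two half-open intervals $I_\xi$ and $I'_\xi$, both of length $F_n(\xi)$, such that:

- for fixed $z$ and $t$, the intervals $I_{(z,t,o)}$ partition $[0,p(t|z)Q_{n-1}(z))$;
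- for fixed $z'$, the intervals $I'_\xi$ with $\xi^+=z'$ partition $[0,Q_n(z'))$.

**Algorithm 1: The defensive function $\tilde K$.** Start with $z=(\alpha,\varepsilon,0)$ and $V_0=U$. On the $n$th observed event $t$:

1. Set $V_n'=p(t|z)V_{n-1}$.
2. Find the edge $\xi=(z,t,o)$ with $V_n'\in I_\xi$, and output $o$.
3. Let $V_n$ be the image of $V'_n$ under the translation from $I_\xi$ to $I'_\xi$, and set $z=\xi^+$.

The implementation reads digits of $U$ only until all seeds consistent with them give the same actions on the input so far. On inputs with $\mu[w]=0$, it takes any permitted action.

Step 3 places different input histories side by side in one interval. The part of the input that the output has not disclosed is thus stored in $V_n$ and drives later choices.

**Lemma 2.** Run Algorithm 1 on input law $\mu'$. For every cell $z$ at time $n$ and Borel set $B\subseteq[0,Q_n(z))$,
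$$\Pr(\text{cell}=z,\ V_n\in B)=\operatorname{Leb}(B).$$
For every edge $\xi$ at time $n$ and Borel set $B\subseteq I_\xi$,
$$\Pr(\text{edge}=\xi,\ V_n'\in B)=\operatorname{Leb}(B).$$

*Proof:* The first identity holds at time $0$. Assume it at time $n-1$. Given $U$ and $W_{n-1}$, the next event is $t$ with probability $p(t|z)$. For $\xi=(z,t,o)$, the left side of the second identity is therefore
$$p(t|z)\operatorname{Leb}\big(B/p(t|z)\big)=\operatorname{Leb}(B).$$
Translating, and summing over the edges that enter a cell, gives the first identity at time $n$. ⋄

*Proof of Theorem 2:* First let the input law be $\mu'$. By Lemma 2, the cell at each time has the same law under $\tilde K$ as under $K$. The events "$y$ is a prefix of $Y_n$" increase with $n$, so $\mu'\tilde K=\mu'K$. The sequence $J_n$ is nondecreasing, so $J_\infty$ also has the same law, and is a.s. finite under $\tilde K$.

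We next count edges. The inequalities $\|\beta(W_n)\|\le2$, $\nu[Y_n]\ge\lambda^{2n}$, and $g\ge0$ show that $J_n$ takes $O(n)$ values. Also, $\sum_{|y|\le2n}\nu[y]=2n+1$. Let $y_\xi$ be the output string in the cell $\xi^+$. It extends the string in the preceding cell, and each cell has a bounded number of outgoing edges. With item 2 of Lemma 1, this gives
$$\sum_{\xi\text{ at time }n}\nu[y_\xi]=O(n^{2d+3}).$$

Let $L_n$ be the distance from $V'_n$ to the nearer endpoint of the interval $I_\xi$ selected in step 2. By Lemma 2, $L_n>0$ a.s., and
$$\Pr\big(L_n\le n^{-c}\nu[Y_n]\big)\le\sum_\xi2n^{-c}\nu[y_\xi]=O(n^{-2}).$$
By the Borel–Cantelli lemma, (3), and item 3 of Lemma 1, a.s. for all large $m$,
$$\log\frac{\mu'[W_m]}{L_m}\le\log\frac{\|\beta(W_m)\|\,m^c}{\nu[Y_m]}\le J_\infty+g(m).\tag{4}$$

Now run the algorithm on the same input with another seed $u$. If the actions agree before time $m$, the two values of $V_m'$ differ by exactly $\mu'[W_m](u-U)$. Hence the actions agree up to time $n$ whenever $\mu'[W_m]\,|u-U|<L_m$ for all $m\le n$. Consequently,
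$$N_n\le1+\max\Big\{0,\ \max_{m\le n}\log\frac{\mu'[W_m]}{L_m}\Big\}.$$
By (4) and the monotonicity of $g$, the sequence $N_n-g(n)$ is a.s. bounded above.

It remains to return to $\mu$. Since $\mu\le(1+\delta)\mu'$, the bound on $N_n$ also holds a.s. under $\mu$. Moreover,
$$\mu\tilde K\le(1+\delta)\mu'K\ll\mu K\ll\nu,$$
so $\tilde K$ is SC-enforcing. Both $\mu\tilde K$ and $\mu K$ are at most $(1+\delta)\mu'K$, so each is within $\delta$ of $\mu'K$. They coincide if $\mu'=\mu$. ⋄

For $g=0$, Theorem 2 uses finitely many random bits over the whole infinite execution. These can be removed as well.

**Lemma 3.** Suppose that an implementation of an SC-enforcing function $\tilde K$ has $\sup_nN_n<\infty$ a.s. Then, for almost every $u$, fixing the seed to $u$ gives a deterministic SC-enforcing function.

*Proof:* By Fubini's theorem, almost every $u$ has the property that, on $\mu$-almost every input, the output is infinite and finitely many digits are read. Fix such a $u$, and let $\Omega_k$ be the set of inputs on which at most $k$ digits are read. On $\Omega_k$, all seeds sharing the first $k$ digits of $u$ give the same output. Thus, for every measurable $B$,
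$$\mu\big(\Omega_k\cap\{\text{the output with seed }u\text{ lies in }B\}\big)\le2^k\,\mu\tilde K(B).$$
If $\nu(B)=0$, the right side vanishes for every $k$. The sets $\Omega_k$ cover almost all inputs, which proves the claim. ⋄

### D. The Entropy Threshold

The *output rate* $\rho(K)$ is the essential supremum of $\limsup_n|Y_n|/n$. Let $\rho^*$ be its infimum over all SC-enforcing functions. Under replacements alone, $\rho^*=1$ whenever such a function exists.

**Theorem 3.** Let $G$ be ergodic, and suppose that some SC-enforcing function exists.

1. The infimum of the coin rates of SC-enforcing functions is $\max\{0,\rho^*h_N-h_S\}$.
2. If $h_S>\rho^*h_N$, there is a deterministic SC-enforcing function.
3. If $h_S<\rho^*h_N$, there is none.

*Proof:* Let $K$ be SC-enforcing. Since $|Y_n|\to\infty$ and $\mu K\ll\nu$, fact (F2) gives $-\log\nu[Y_n]=(h_N+o(1))|Y_n|$ a.s. Hence
$$\limsup_n\frac{\Delta_n}n=h_N\limsup_n\frac{|Y_n|}n-h_S\quad\text{a.s.}\tag{5}$$

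Necessity: By Theorem 1 and (5), the coin rate of any implementation of $K$ is at least $\rho(K)h_N-h_S\ge\rho^*h_N-h_S$. This proves the lower bound in item 1, and item 3.

Sufficiency: Take any $R\ge0$ with $R>\rho^*h_N-h_S$. Choose an SC-enforcing $K$ with $\rho(K)h_N-h_S<R$. By (5), condition (2) holds for $g(n)=Rn$, so Theorem 2 gives coin rate at most $R$. If $h_S>\rho^*h_N$, we may take $R=0$ and apply Lemma 3. ⋄

**Remark 1** (An informed eavesdropper). Call $K$ *transparent* if it makes no edit while the observed string lies in $P(L(G_N))$. Then $\nu K=\nu$, so Proposition 1 also covers an eavesdropper who knows $K$ and calibrates its detector to the edited nominal system.

Theorems 2 and 3 hold within the class of transparent functions, with $\rho^*$ taken over that class. To see this, add to each cell the state of a complete deterministic automaton for $P(L(G_N))$. This multiplies the number of cells by a constant. For every seed, Algorithm 1 uses only edges that $K$ uses, so it makes no edit on nominal strings. On nominal strings with $\mu[w]=0$, let it copy the input. The fixed seed of Lemma 3 may therefore be made public.

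## V. Verification of SC-Enforceability

### A. Memoryless Systems under Replacements

Call $G$ *memoryless* if, for some distributions $p$ and $q$ on $E_o$, we have $\nu=q^\infty$ and $\mu$ has the same null sets as $p^\infty$. This includes a switch from $q$ to $p$ at the start. If both have full support, it also includes a switch at an unknown time, as in Example 1. Definition 1 depends on $\mu$ only through its null sets, so we take $\mu=p^\infty$.

Assume that $D(t)\subseteq E_o$ for all $t$. For $B\subseteq\operatorname{supp}p$, let $D(B)$ be the set of events in $\operatorname{supp}q$ that are permitted for some $t\in B$. Call $B$ *tight* if $p(B)=q(D(B))$. Let $H(p)$ and $\mathcal V(p)$ be the mean and variance of $-\log p(T)$ when $T$ has distribution $p$.

**Theorem 4.** For a memoryless system under replacements, an SC-enforcing function exists if and only if
$$p(B)\le q(D(B))\quad\text{for all }B\subseteq\operatorname{supp}p.\tag{6}$$
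A deterministic one exists if and only if (6) holds and one of the following holds:

**(a)** $H(p)>H(q)$;

**(b)** $\mathcal V(p)=\mathcal V(q)$, and every tight set $B$ satisfies
$$\sum_{t\in B}p(t)\log p(t)=\sum_{o\in D(B)}q(o)\log q(o).$$

Under (6), the set $\operatorname{supp}p$ is tight, so (b) implies $H(p)=H(q)$. By the max-flow min-cut theorem, (6) holds exactly when there is an *admissible coupling*: a distribution $r(t,o)$ with marginals $p$ and $q$, supported on pairs with $o\in D(t)$. Put
$$\sigma(t,o)=\log q(o)-\log p(t),\qquad\text{so that}\qquad\Delta_n=-\sum_{i\le n}\sigma(T_i,O_i).$$

In case (b), independent editing according to $r$ makes $\Delta_n$ a centered random walk, which does not satisfy (2) with $g=0$. The next two lemmas steer this walk downward while keeping the output law absolutely continuous.

**Lemma 4.** Assume (6) and (b). There are an admissible coupling $r$ and functions $\zeta,\eta$ on its support such that
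$$\sigma=\eta-\zeta,\qquad\mathbb E_r[\zeta\mid t]=0,\qquad\mathbb E_r[\eta\mid o]=0.$$
With $\kappa=\frac12\mathbb E_r\sigma^2$ and $\omega=\mathbb E_r\zeta^2$, they satisfy
$$\mathbb E_r\sigma\zeta=-\kappa,\quad\mathbb E_r\sigma\eta=\kappa,\quad\mathbb E_r\eta^2=\omega,\quad\mathbb E_r\zeta\eta=\omega-\kappa.\tag{7}$$

*Proof:* By convexity, some admissible coupling $r$ has a support containing the supports of all the others. On $\operatorname{supp}p$, write $t\to t'$ if $r(t',o)>0$ for some $o\in D(t)$.

If $B$ is closed under $\to$, then $t\in B$ is equivalent to $o\in D(B)$ on the support of $r$. Hence $B$ is tight, and (b) gives $\mathbb E_r[\sigma\mathbf 1_B(t)]=0$. Each strongly connected class of $\to$ is a difference of two nested closed sets, so the same identity holds for each class.

These classes correspond exactly to the connected components of the bipartite support graph of $r$. Indeed, two inputs sharing an output in the support are related in both directions. Conversely, consider a cycle with arcs $t_i\to t_{i+1}$ witnessed by outputs $o_i$. Moving a small mass from each $(t_{i+1},o_i)$ to $(t_i,o_i)$ gives another admissible coupling. By maximality, $r(t_i,o_i)>0$, so the cycle lies in one component.

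In $L^2(r)$, let $\mathcal F$ be the space of functions of $t$ alone, and $\mathcal G$ that of functions of $o$ alone. Their intersection consists of the functions that are constant on components. Thus $\sigma\in(\mathcal F\cap\mathcal G)^\perp=\mathcal F^\perp+\mathcal G^\perp$, which gives $\zeta$ and $\eta$.

Write $\sigma=f_p(t)-f_q(o)$, where $f_p=-\log p-H(p)$ and $f_q=-\log q-H(q)$. Equality of variances gives $\kappa=\mathcal V(q)-\mathbb E_rf_pf_q$. Therefore
$$\mathbb E_r\sigma\zeta=-\mathbb E_rf_q\zeta=\mathbb E_rf_q\sigma=-\kappa .$$
The other identities follow by substituting $\eta=\zeta+\sigma$. ⋄

**Lemma 5.** In the setting of Lemma 4, suppose that $\kappa>0$. Then some SC-enforcing function satisfies, a.s., $\Delta_n\le-n^{0.45}$ for all large $n$.

*Proof:* We use a weak feedback and compare the resulting process with a time-reversed one. The two gains below are modeled on the forward and backward drifts of a diffusion [19].

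*Construction.* Put $a_n=n^{-0.8}$ and $m_n=n^{-0.55}$. Let $\gamma_n$ be the centered normal density with variance $1/a_n$, and define
$$u_n(x)=\frac{m_n+0.4\,x/n}{\kappa},\qquad\theta_n^\pm(x)=a_nx\pm u_n(x).$$
For $|x|\le2n^{0.42}$, we have $u_n(x)=O(n^{-0.55})$ and $\theta_n^\pm(x)=O(n^{-0.38})$. Fix $n_0$ so large that, in this range, $|\theta_n^\pm\zeta|\le\frac12$ and $|\theta_n^\pm\eta|\le\frac12$ for $n\ge n_0$. We enlarge $n_0$ below as needed.

Up to time $n_0$, the function edits according to $r(o|t)$. It then starts an *attempt*. An attempt starting at time $k$ draws a register value $Z_k$ from $\gamma_k$ conditioned on $|Z_k|\le k^{0.42}$; the resulting density is at most $2\gamma_k$. At time $n>k$, on input $t$, it outputs $o$ with probability
$$r(o|t)\big(1+\theta_n^-(Z_{n-1})\,\zeta(t,o)\big)$$
and sets $Z_n=Z_{n-1}+\sigma(t,o)-m_n$. The attempt *fails* at time $n$ if $|Z_n|>n^{0.42}$, and a new attempt then starts at time $n$.

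*Some attempt never fails.* By (7), during an attempt,
$$\mathbb E[Z_n-Z_{n-1}\mid\text{past}]=-(\kappa a_n-0.4/n)\,Z_{n-1}.\tag{8}$$
For $n\ge n_0$, the coefficient in parentheses lies in $[\kappa a_n/2,1]$. Solving the recursion expresses $Z_n$, up to the failure time, as a term of magnitude at most $|Z_k|$ plus a weighted sum of bounded martingale differences. We set these differences to zero after a failure.

The weights are deterministic, and the $i$th is at most $(1-\kappa a_n/2)^{n-i}$. Their squares thus sum to $O(n^{0.8})$. By Azuma's inequality, the weighted sum exceeds $\frac12n^{0.42}$ in magnitude with probability at most $2\exp(-c_1n^{0.04})$, for some $c_1>0$. These bounds are summable. Also, $\Pr(|Z_k|>\frac12k^{0.42})\to0$ as $k\to\infty$.

For large $n_0$, each attempt therefore fails with conditional probability at most $\frac12$, so a.s. some attempt lasts forever. Along that attempt,
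$$\Delta_n=-Z_n-\sum_{i\le n}m_i+O(1)\le-n^{0.45}\quad\text{for all large }n.$$

*A convergent series.* During an attempt, write $x=Z_{n-1}$ and $x'=Z_n$, and define
$$\ell_n=\ln\frac{\gamma_{n-1}(x)\,\big(1+\theta^-_n(x)\zeta\big)}{\gamma_n(x')\,\big(1+\theta_n^+(x')\eta\big)},$$
with $\zeta$ and $\eta$ evaluated at $(T_n,O_n)$. Abbreviate $a=a_n$, $u=u_n(x)$, and $\theta^\pm=\theta_n^\pm(x)$. Uniformly for $|x|\le n^{0.42}$,
$$\ln\frac{\gamma_{n-1}(x)}{\gamma_n(x')}=\frac{0.4}n(1-ax^2)+ax(x'-x)+\frac a2(x'-x)^2+O(n^{-1.96}),$$
$$\theta_n^+(x')=\theta^++\Big(a+\frac{0.4}{\kappa n}\Big)(\sigma-m_n).$$
Expanding to first order and using $\sigma=\eta-\zeta$ gives
$$\ell_n=ax(\sigma+\zeta-\eta)-u(\zeta+\eta)+O(n^{-0.76})=O(n^{-0.55}).\tag{9}$$

Given the past, $(T_n,O_n)$ has distribution $r\cdot(1+\theta^-\zeta)$. Expanding to second order and using (7) and (8), we obtain the following conditional means, each with error $O(n^{-1.14})$:
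$$\begin{aligned}
\mathbb E\ln\frac{\gamma_{n-1}(x)}{\gamma_n(x')}&\approx\kappa a+\frac{0.4}n-\kappa a^2x^2,\\
\mathbb E\ln(1+\theta^-\zeta)&\approx\frac\omega2(\theta^-)^2,\\
\mathbb E\ln\big(1+\theta^+_n(x')\eta\big)&\approx(\omega-\kappa)\theta^-\theta^+-\frac\omega2(\theta^+)^2+\kappa a+\frac{0.4}n .
\end{aligned}$$
Since $\theta^+-\theta^-=2u$ and $\theta^-\theta^+=a^2x^2-u^2$, it follows that
$$\mathbb E[\ell_n\mid\text{past}]=(2\omega-\kappa)u^2+O(n^{-1.14})=O(n^{-1.1}).\tag{10}$$
By (9) and (10), the sum of the $\ell_n$, stopped at failure, is an $L^2$-bounded martingale plus an absolutely convergent series. It therefore converges a.s.

*Absolute continuity.* Condition on an attempt starting at time $k$ and on the preceding history. Let $\Omega_C$ be the event that this attempt never fails and all partial sums of its $\ell_i$ are at most $C$. Fix outputs $o_{k+1},\dots,o_n$. The probability that $\Omega_C$ occurs with these outputs is at most
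$$2\sum_{t_{k+1},\dots,t_n}\int\gamma_k(Z_k)\prod_{i=k+1}^nr(t_i,o_i)\big(1+\theta_i^-(Z_{i-1})\zeta(t_i,o_i)\big)\,dZ_k,$$
where only paths with $|Z_i|\le i^{0.42}$ for all $i$ and $\sum_i\ell_i\le C$ are included. For fixed inputs, $Z_n$ is a translate of $Z_k$. By the definition of $\ell_i$, the expression is at most
$$2\exp(C)\prod_{i=k+1}^nq(o_i)\int\gamma_n(Z_n)\sum_{t_{k+1},\dots,t_n}\ \prod_{i=k+1}^nr(t_i|o_i)\big(1+\theta_i^+(Z_i)\eta(t_i,o_i)\big)\,dZ_n,$$
still restricted to $|Z_i|\le i^{0.42}$.

Here $Z_i$ depends only on $Z_n$ and the inputs after time $i$. Sum over $t_{k+1}$, then over $t_{k+2}$, and so on. Each sum is at most one, because its terms are nonnegative and $\mathbb E_r[\eta\mid o]=0$. The integral is thus at most one.

On $\Omega_C$, the law of the output after time $k$ is therefore at most $2\exp(C)\,q^\infty$. All earlier outputs lie in $\operatorname{supp}q$. Countably many choices of $k$ and $C$ cover almost all realizations, so the output law is absolutely continuous with respect to $q^\infty$. ⋄

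*Proof of Theorem 4:* Necessity: Under an SC-enforcing function, the input and output frequencies converge a.s. to $p$ and $q$. Since $\mathbf 1_B(T_i)\le\mathbf 1_{D(B)}(O_i)$ a.s., condition (6) follows.

Suppose that the function is deterministic and (a) fails. Theorem 3 gives $H(p)=H(q)$. For a tight set $B$, with $f_p$ and $f_q$ as in the proof of Lemma 4, consider
$$\frac1{\sqrt n}\sum_{i\le n}\big(f_p(T_i),\ \mathbf 1_B(T_i)-p(B)\big),\qquad\frac1{\sqrt n}\sum_{i\le n}\big(f_q(O_i),\ \mathbf 1_{D(B)}(O_i)-p(B)\big).$$
The first vector obeys the central limit theorem for $p^\infty$. The second obeys the one for $q^\infty$, because the density of the output law can be approximated in $L^1(q^\infty)$ by functions of finitely many coordinates, which do not affect the limit.

Along a subsequence, the two vectors converge jointly in law to a pair $(A_1,A_2)$, $(A_1',A_2')$. Theorem 1 gives $A_1\ge A_1'$, and the constraint gives $A_2\le A_2'$. All four means vanish, so $A_1=A_1'$ and $A_2=A_2'$ a.s. Comparing the variances of the first coordinates, and then the covariances, gives the two equalities in (b).

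Sufficiency: Under (6), independent editing according to an admissible coupling produces exactly $q^\infty$. Case (a) then follows from Theorem 3. In case (b) with $\kappa>0$, Lemma 5 gives (2) with $g=0$, so Theorem 2 and Lemma 3 apply.

If $\kappa=0$, then $p(t)=q(o)$ on the support of $r$, so the matrix $r(o|t)$ is doubly stochastic. By Birkhoff's theorem, its support contains a bijection from $\operatorname{supp}p$ to $\operatorname{supp}q$. Applying this bijection to every event produces $q^\infty$. ⋄

**Example 2.** Theorems 3 and 4 classify the system of Example 1. Let $H_2$ be the binary entropy function.

| Probability $\tau$ of $b$ after $s$ | SC-enforcement |
|---|---|
| $0<\tau<1/4$ | impossible |
| $1/4\le\tau\le3/4$ | possible deterministically |
| $3/4<\tau<1$ | requires randomization, with infimum coin rate $H_2(1/4)-H_2(\tau)$ |

Equal entropies do not always suffice. For Meshalkin's pair $p=(\frac12,\frac18,\frac18,\frac18,\frac18)$ and $q=(\frac14,\frac14,\frac14,\frac14,0)$, both entropies are $2$, but $\mathcal V(p)=1$ and $\mathcal V(q)=0$. No deterministic function is SC-enforcing, even if all replacements are permitted. ⋄

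**Remark 2** (Finite memory does not suffice). In Example 1 with $1/4<\tau<3/4$, suppose that a deterministic finite-state transducer were SC-enforcing. Drive it with $p^\infty$, starting from the stationary distribution of a reachable recurrent class. Its output law is stationary and absolutely continuous with respect to the ergodic law $q^\infty$, and hence equals $q^\infty$. Some state and input must then produce $b^n$. This forces $4^{-n}\ge c_2\min\{\tau,1-\tau\}^n$ for a constant $c_2>0$, which is false for large $n$.

### B. General Systems

For systems with memory, no finite test can play the role of (6). The reduction is of a familiar type; see [20] for a related one.

**Proposition 2.** For ergodic systems with rational probabilities, replacements only, and $h_S>h_N$, it is undecidable whether an SC-enforcing function exists. The same holds for deterministic functions.

*Proof:* Given a rational probabilistic automaton over $\Sigma$, it is undecidable whether its acceptance probability $A(w)$ is at most $\frac12$ for all $w$ [21].

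Let the nominal system repeat independent rounds. A round emits $e_1$, then uniform symbols of $\Sigma\cup\{\#\}$ until a string $w\#$ is complete, and finally $a$ or $b$ with equal probability. The secret can occur only at the start. After it, each round begins with a uniform event among $e_1,\dots,e_4$, simulates the automaton along $w$, and ends in $a$ exactly when the simulation accepts. Besides leaving events unchanged, permit only the replacements $e_i\mapsto e_1$ and $b\mapsto a$.

The system is ergodic. Round lengths have the same distribution in both modes, and a secret round has at least one more bit of entropy. Hence $h_S>h_N$.

If $A(w)\le\frac12$ for all $w$, replace every $e_i$ by $e_1$, and replace $b$ by $a$ with probability $(\frac12-A(w))/(1-A(w))$. The output law is $\nu$, and Theorem 3 supplies a deterministic function as well. If $A(w)>\frac12$ for some $w$, then under any function, the lower limiting frequency of $a$ among rounds with that $w$ a.s. exceeds $\frac12$. This event is $\nu$-null. ⋄

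## VI. Conclusions

We have related the randomness needed to hide a secret event from statistical tests to a single quantity, the information deficit, up to $O(\log n)$ bits. For ergodic systems that can be protected at all, this gives the infimum coin rate and shows that deterministic editing suffices when $h_S>\rho^*h_N$. For memoryless systems under replacements, the characterization is complete.

The case $h_S=\rho^*h_N$ remains open for systems with memory, and for constraints with insertions or deletions. Our deterministic functions are obtained from almost every seed and come with no uniform bound on the likelihood ratio. Remark 2 shows that unbounded memory can be necessary, but we have not determined how fast it must grow.
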